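\documentclass[aps,prl,onecolumn,10pt]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A staircase of spectral tails beyond the hypotrochoid in random cyclic digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The hypotrochoidic law predicts a bounded spectrum for random digraphs on $N$ nodes made of directed $k$-cycles with Poisson degrees. For every $k\ge3$ we determine rigorously how far the eigenvalues stray from this prediction. At fixed mean degree $d$, every nonempty open set of the complex plane contains a positive fraction of them. The fraction beyond a large radius $r$ is $\exp[-\Theta(r^{kL}\log r)]$, where the integer $L$ is an explicit step function of the direction, with infinitely many steps. We exclude the directions where it jumps or is infinite. When $d\to\infty$ with $d=N^{o(1)}$, the eigenvalues beyond a fixed multiple $K>1$ of the predicted radius $\sqrt d$, other than the Perron root, disappear at the sharp threshold $K^2d=[k\log N/((k-2)\log\log N)]^{2/k}$. Before that they disappear sector by sector, at degrees of order $(\log N/\log\log N)^{2/(kL)}$.
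\end{abstract}

\maketitle

Mean-field theories describe the bulk of the spectrum of a sparse random matrix, but they miss the eigenvalues created by rare local structures. For undirected Erd\H os--R\'enyi graphs these eigenvalues are well understood. A hub of degree $\Delta$ produces a pair near $\pm\sqrt\Delta$, which gives the density Lifshitz tails \cite{RB,SC,KS}. The resulting outliers vanish when the mean degree $d$ passes $\log N/(\log4-1)$ \cite{ADK,TY}. Directed Erd\H os--R\'enyi graphs have no such tails. All their eigenvalues but one have modulus at most $(1+o(1))\sqrt d$, both for fixed $d>1$ and for slowly growing $d$ \cite{BCN,Coste} (see also \cite{CZ}).

Digraphs assembled from directed cycles of length $k\ge3$ lie between these two cases. When the degrees are fixed, the cavity method gives a hypotrochoid as the spectral boundary \cite{MNB,BMN}. Aceituno, Rogers and Schomerus \cite{ARS} used an effective medium approximation, intended for $1\ll d\ll N$, to carry this law over to Poisson degrees. Their curve is
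\begin{equation}\label{eq:hyp}
z_b(\varphi)=t^{-1}e^{-i\varphi}+d\,t^{k-1}e^{i(k-1)\varphi},\qquad t\sim d^{-1/2}.
\end{equation}
For large $d$ it has radius $(1+o(1))\sqrt d$, and its $k$ rounded corners point along the rays $z^k>0$. The closest study of non-Hermitian tails is that of Valigi \emph{et al.} \cite{VBNBC}. They treat graphs with reciprocal weighted edges in a single-defect approximation and describe tails along the real and imaginary axes. We know of no earlier result on the tails or the outlier threshold of the cyclic ensemble.

Here we prove upper and lower bounds of matching order on the spectrum outside \eqref{eq:hyp}. A single hub only produces eigenvalues near the corner rays. Other directions require hubs whose neighbours are hubs, nested to a depth that depends on the angle. The tail exponent therefore forms a staircase, and the curve becomes a valid outer bound through an infinite sequence of transitions.

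\emph{Fixed degree}.---Fix $k\ge3$ and write $q=k-1$. The digraph $G$ has $N$ nodes and a Poisson number of \emph{cycles}, with mean $dN/k$. Each cycle has $k$ cyclically ordered \emph{slots}, each slot is given an independent uniform node, and an arc leads from each slot to the next. The degree of a node is the number of its slots, and has mean $d$. Let $M$ be the adjacency matrix, with arcs counted by multiplicity.

We measure directions by $|\arg(-z^k)|$, which is $\pi$ on the corner rays and $0$ midway between them. Set
\begin{equation}
\mathcal N(r,\psi)=\#\{\text{eigenvalues $z$ of $M$}:\ |z|\ge r,\ |\arg(-z^k)|\le\psi\}.
\end{equation}
We say that $\psi=\pi$ has \emph{level} $1$, and that $\psi$ has level $L\ge2$ if
\begin{equation}\label{eq:level}
\frac{\pi}{q^{L-1}}<\psi<\frac{\pi}{q^{L-2}}.
\end{equation}
Put $\Lambda=\log N/\log\log N$. The abbreviation whp means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may depend on all fixed parameters.

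\begin{theorem}\label{thm:fixed}
Let $d>0$ be fixed.

(a) Every nonempty open subset of $\mathbb C$ contains whp at least $cN$ eigenvalues, where $c>0$ depends on the set.

(b) Let $\psi$ have level $L$. There are $c,C>0$ such that for every sequence $r=r_N\to\infty$, whp
\begin{equation}\label{eq:stair}
\big\lfloor Ne^{-Cr^{kL}\log r}\big\rfloor\le\mathcal N(r,\psi)\le Ne^{-cr^{kL}\log r}.
\end{equation}
In particular, the largest modulus of an eigenvalue with $|\arg(-z^k)|\le\psi$ is whp of order $\Lambda^{1/(kL)}$.
\end{theorem}

By (a), no correction to \eqref{eq:hyp} can enclose the limiting spectrum, however large the fixed degree. To illustrate (b), take triangles. The whole tail is governed by the power $r^3$. At an angle between $0^\circ$ and $30^\circ$ from the nearest corner the power is $r^6$, between $30^\circ$ and $45^\circ$ it is $r^9$, and between $45^\circ$ and $52.5^\circ$ it is $r^{12}$. The steps accumulate at $60^\circ$.

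\emph{Growing degree}.---If $d$ grows with $N$, the bulk eventually overtakes the tails. The next theorem locates the transitions. The Perron root is positive, so it is counted by $\mathcal N$ only when $\psi=\pi$.

\begin{theorem}\label{thm:grow}
Let $d\to\infty$ with $d=N^{o(1)}$, and fix $K>1$.

(a) Define
\begin{equation}\label{eq:dstar}
d_*=\Big(\frac{k}{k-2}\,\frac{\log N}{\log\log N}\Big)^{2/k}.
\end{equation}
If $\liminf K^2d/d_*>1$, then whp the Perron root is the only eigenvalue of modulus at least $K\sqrt d$. If $\limsup K^2d/d_*<1$, then whp there are at least two such eigenvalues, counted with multiplicity.

(b) Let $\psi$ have level $L\ge2$. There are $c,C>0$ such that whp $\mathcal N(K\sqrt d,\psi)=0$ if $d\ge C\Lambda^{2/(kL)}$, and whp $\mathcal N(K\sqrt d,\psi)\ge1$ if $d\le c\Lambda^{2/(kL)}$.
\end{theorem}

In this range of degrees, every fixed dilation of \eqref{eq:hyp} thus encloses all eigenvalues but the Perron root when $d\ge d_*$. This is false when $d\le(1-\epsilon)d_*$.

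\emph{Nested hubs}.---We now derive the angles \eqref{eq:level}. Put $u=1/z$ and $x=-u^k$, so that $|\arg x|=|\arg(-z^k)|$. A \emph{circuit} is a closed directed path with no repeated node. The determinant $Q(u)=\det(1-uM)$ is the sum of $(-1)^{\#\Gamma}u^{|S_\Gamma|}$ over all families $\Gamma$ of node-disjoint circuits, where $S_\Gamma$ is the set of nodes covered. Every cycle with distinct nodes is a circuit. We call all other circuits \emph{accidental}.

Let $Z_G$ be the sum of $\prod_e x_e$ over families of node-disjoint cycles $e$, where $x_e=x$ unless stated otherwise. Cycles with a repeated node are ignored in $Z_G$ and in all sums of the activities $x_e$. Write $G-S$ for $G$ without the nodes in $S$ and the cycles that meet them. Grouping the terms of $Q$ gives
\begin{equation}\label{eq:F}
F(u):=\frac{Q}{Z_G}=\sum_{\Gamma\ \mathrm{accidental}}(-1)^{\#\Gamma}u^{|S_\Gamma|}\,\frac{Z_{G-S_\Gamma}}{Z_G}.
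\end{equation}
The function $Z_G$ is a hypergraph matching polynomial \cite{HL,WWF}. The ratios $y(G,v)=Z_{G-v}/Z_G$ obey the usual recursion
\begin{equation}\label{eq:rec}
\frac1{y(G,v)}=1+\sum_{e=\{v,w_1,\dots,w_q\}}x_e\prod_{i=1}^q y\big(G-\{v,w_1,\dots,w_{i-1}\},w_i\big).
\end{equation}
We follow sectors through this recursion, as has been done for the hard-core model \cite{BC}. Each generation of hubs multiplies the range of possible arguments by $q$, and a zero becomes possible once that range exceeds $\pi$.

Given $b>0$, let $V_0$ be the set of all nodes. Let $V_j=V_j(b)$ be the set of nodes lying in at least $b$ cycles that contain another node of $V_{j-1}$. These sets decrease with $j$.

\begin{lemma}\label{lem:cone}
Fix $\psi$ of level $L$ and $\epsilon\in(0,1)$. There are $\delta>0$ and $A\ge1$ with the following property. Let $|x|\le r^{-k}$ and $b=\delta r^k$, and suppose that either

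(i) $V_L=\emptyset$ and $|\arg x|\le\psi$, or

(ii) $V_2=\emptyset$ and no node lies in more than $(1-\epsilon)r^k$ cycles.

\noindent Let the activities satisfy $x_e=x$ when $e$ meets $V_1$, and $\sum_{e\ni v}|x_e|\le\delta$ when $v\notin V_1$. (The choice $x_e\equiv x$ qualifies.) Then for all $S$ and all $v\notin S$,
\begin{equation}\label{eq:ybound}
Z_{G-S}\neq0,\qquad|y(G-S,v)|\le A,\qquad|y(G-S,v)-1|\le A^k\sum_{e\ni v}|x_e|.
\end{equation}
\end{lemma}

\begin{proof}
The last bound follows from the second and \eqref{eq:rec}. We prove $|1/y|\ge1/A$ by induction on the number of nodes of $G-S$, which also gives $Z_{G-S}\ne0$. The two cases may be treated with separate constants. If $v\notin V_1$ then $|1/y-1|\le\delta A^q$. This settles (i) for $L=1$, with $A=2$.

For (i) with $L\ge2$ we may assume $\theta=\arg x\in[0,\psi]$. Define intervals by
\begin{equation}\label{eq:theta}
\Theta_0=\{0\},\qquad\Theta_1=[0,\theta],\qquad\Theta_{j+1}=\theta-q\Theta_j\quad(j\ge1).
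\end{equation}
They increase with $j$, and $\Theta_j$ has length $q^{j-1}\theta$ for $j\ge1$. Choose $\alpha$ with $q^{L-2}\psi<\alpha<\pi$. Put $A=2/\cos(\alpha/2)$ and $\eta_j=(2q)^j\eta$, where $\eta>0$ is so small that $q^{L-2}\psi+2\eta_L\le\alpha$. We add to the induction the claim that $\arg(1/y)$ is within $\eta_j$ of $\Theta_j$ whenever $v\notin V_{j+1}$ and $j\le L-1$.

For small $\delta$ this holds when $v\notin V_1$. Let $v\in V_1\setminus V_{j+1}$. Fewer than $b$ of its cycles contain another node of $V_j$, and together they contribute at most $\delta A^q$ in modulus to \eqref{eq:rec}. All other terms, including the $1$, have arguments within $q\eta_{j-1}$ of $\Theta_j$. This is a convex cone of opening at most $\alpha$, so their sum lies in it and has modulus at least $\cos(\alpha/2)=2/A$. For small $\delta$, adding the first contribution leaves the modulus at least $1/A$ and moves the argument by at most $\eta$. This closes the induction, because $V_L$ is empty.

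For (ii), take $A=4/\epsilon$ and $\eta\in(0,1)$ with $(1-\epsilon)(1+\eta)^q\le1-\epsilon/2$. For small $\delta$ the induction gives $|y|\le1+\eta$ off $V_1$, and $|1/y|\ge\epsilon/2-\delta A^q\ge1/A$ on $V_1$.
\end{proof}

The following examples show that the angles are optimal. A \emph{cactus} $T$ consists of a root $o$ and some cycles through it, possibly none, whose other nodes are the roots of disjoint cacti $T_{e,i}$. Its depth is the number of generations of cycles. A cactus has no accidental circuits, so $Q=Z_T$. Hence every zero of
\begin{equation}
g_T(x):=\frac{Z_T}{Z_{T-o}}=1+x\sum_{e\ni o}\prod_{i=1}^q\frac1{g_{T_{e,i}}(x)}
\end{equation}
gives the $k$ eigenvalues with $-z^{-k}=x$. For level $1$ we use a single cycle, which has $g_T=1+x$.

\begin{lemma}\label{lem:cactus}
If $x_0\ne0$ and $|\arg x_0|$ has level $L\ge2$, then every neighbourhood of $x_0$ contains a zero of $g_T$ for some cactus $T$ of depth at most $L$.
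\end{lemma}

\begin{proof}
Assume $\theta=\arg x_0>0$. For $j\ge1$ and either endpoint of $\Theta_j$, there is a cactus of depth at most $j$ for which $g(x_0)$ is finite and nonzero, with argument as close to that endpoint as we like. Indeed, for $j=1$ take $g=1$ or $g=1+mx$, and pass from $j$ to $j+1$ by $g\mapsto1+mx/g^q$, always with $m$ large.

Let $g_\pm$ be two such functions for the endpoints of $\Theta_{L-1}$, and set $s_a=xg_+^{-a}g_-^{a-q}$ for $0\le a\le q$. At $x_0$ the arguments of the $s_a$ form an arithmetic progression. Its step is near $q^{L-2}\theta<\pi$ and its range is near $q^{L-1}\theta>\pi$. So the $s_a(x_0)$ lie in no open half-plane bounded by a line through $0$, and $\sum_ac_as_a(x_0)=0$ for some $c_a\ge0$, not all zero. The function $\sum_ac_as_a$ is positive for $x>0$, so it is not identically zero. It is the uniform limit near $x_0$ of $m^{-1}(1+\sum_a\lfloor mc_a\rfloor s_a)$, and the expression in parentheses is $g_T$ for a cactus of depth at most $L$. Hurwitz's theorem finishes the proof.
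\end{proof}

Let $T^{(n)}$ be obtained from $T$ by repeating every cycle $n$ times, recursively, together with everything that hangs from it. Then
\begin{equation}\label{eq:blow}
g_{T^{(n)}}(x)=g_T(nx).
\end{equation}
This moves the eigenvalue outwards by the factor $n^{1/k}$ and keeps its direction. The cactus $T^{(n)}$ has degrees $O(n)$ and $O(n^L)$ nodes, of which $O(n^{L-1})$ have depth less than $L$. Taking $n$ of order $r^k$ produces the exponent in \eqref{eq:stair}.

It remains to control the factor $F$ in \eqref{eq:F}. At fixed degree a first moment suffices (Appendices A and B). At radius $K\sqrt d$ we need the cancellations in $F$. There we follow the characteristic polynomial method of \cite{BCG,Coste}, with the new difficulty that the weights $Z_{G-S}/Z_G$ depend on the entire graph (Appendices C and D). Near the thresholds the relevant cacti are attached to the rest of the graph, and no variational principle guarantees that their eigenvalues survive. We prove that outliers exist by applying Montel's theorem to three coupled samples (Appendix E). This adapts to random graphs a link between zeros and normal families that is used in \cite{BBGPR}.

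\emph{Discussion}.---For Poisson degrees the hypotrochoid fails as a boundary in every direction at fixed $d$. It becomes correct as an outer bound, to leading order, at $d_*$. Since $d_*$ grows slowly and the tails are very thin, this is compatible with the simulations in \cite{ARS}. The staircase needs $k\ge3$: for $k=2$ we have $q=1$, and the intervals \eqref{eq:theta} never widen.

Our lower bounds at fixed degree use isolated components, but the same eigenvalues can occur in any component. Suppose that two cycles hang from a node of $G$, each carrying a copy of $T$ and having no other contact with $G$. A family of disjoint circuits uses at most one of the two, so $Z_T$ divides $Q$.

We have not treated the critical angles $\psi=\pi/q^j$ with $j\ge1$, or the constants in \eqref{eq:stair} and Theorem~\ref{thm:grow}(b). Our results also do not resolve the $o(\sqrt d)$ difference between the hypotrochoid and a circle.

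\appendix

\section{Appendix A: Counting local structures}

Throughout the appendices, $d=N^{o(1)}$ is bounded away from zero. Expected numbers of configurations are computed by the Mecke formula for the Poisson process of cycles \cite{LP}. The \emph{incidence graph} is the bipartite multigraph on nodes and cycles with one edge for each slot. A simple closed path in it is a \emph{ring}. Let $\mathcal R_\ell$ be the event that no connected subgraph with at most $\ell$ edges contains two rings. Put $P(s)=s+\dots+s^q$, and let $X(s)$ be the sum of $s^{|\gamma|}$ over all accidental circuits $\gamma$, where $|\gamma|$ is the length.

\begin{lemma}\label{lem:count}
(a) For fixed $\ell$, the event $\mathcal R_\ell$ holds whp.

(b) For fixed $L,\delta$ and all large $r\ge\sqrt d$, we have $\Pr[v\in V_L(\delta r^k),\ \mathcal R_{10L}]\le e^{-cr^{kL}\log r}$.

(c) If $s>0$ and $ds\to0$, then $X(s)\to0$ in probability.
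\end{lemma}

\begin{proof}
(a) Such a subgraph has more edges than vertices, so their expected number is $O((1+d)^\ell/N)$.

(b) Let $b=\delta r^k$ and $b'=\lceil b/2\rceil\le b-2$. On $\mathcal R_{10L}$ the ball of radius $2L$ about $v$ in the incidence graph contains at most one ring. Deleting one cycle makes it a forest. If $v\in V_L$, we can therefore grow $L$ generations of distinct cycles from $v$, in which each marked node has $b'$ child cycles and each child cycle has one new marked node. The expected number of cycles through a given node, with another slot marked, is $qd$. So each of the at least $b'^{L-1}$ branching nodes contributes a factor $(qd)^{b'}/b'!\le(eqd/b')^{b'}$ to the expected number of these trees. Finally $d/b'\le C/r$.

(c) Cut an accidental circuit wherever one arc ends in a slot and the next starts in a different slot. This gives $j$ runs, with $1\le j\le N$, each of at most $q$ arcs. The cuts force $j$ disjoint pairs of slots to share a node, which has probability $N^{-j}$. A run starts either in a new cycle, with $dN$ choices of slot on average, or in one already visited, with at most $kN$ choices. Hence $\E X(s)\le\sum_{j\ge1}[(d+k)P(s)]^j$.
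\end{proof}

A \emph{template} is a cactus with at least one cycle, in which some nodes are declared \emph{open} and the others \emph{closed}. We require, for some fixed $L$, that the depth is at most $L$, that all nodes of depth less than $L$ are closed, and that all but boundedly many nodes of depth $L$ are open. A \emph{copy} of it in $G$ is an isomorphic set of cycles, with the root and the open nodes marked, whose closed nodes lie in no other cycle. Taking $L$ larger than the depth covers isolated components.

Let $G+T$ be obtained from $G$ by adding the cycles of $T$ at a uniformly random injective placement, subject to the closed nodes landing on isolated nodes of $G$. If $c_v$ is the number of child cycles of $v$, put $p_T=\prod_{v\ \mathrm{closed}}e^{-d}d^{c_v}/c_v!$.

\begin{lemma}\label{lem:plant}
Let $d\le(\log N)^{2/3}$. Let $T=T_N$ be a template with $|T|\le\log^2N$ nodes and $p_T\ge N^{-1+\epsilon}$ for a fixed $\epsilon>0$. Then whp $G$ contains at least $Np_T/2$ copies of $T$. Moreover, the laws of the digraphs $G+T$ and $G$ are at total variation distance $o(1)$.
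\end{lemma}

\begin{proof}
Let $Y$ count the copies, and let $a$ be the number of closed nodes. A given directed cycle on $k$ nodes has intensity $d/N^q$. A given set of $a$ nodes is isolated with probability $e^{-da+o(1)}$, and $T$ has at most $\prod c_v!$ automorphisms. Thus $\E Y\ge(1-o(1))Np_T$.

Two copies without a common cycle have disjoint sets of closed nodes, so such pairs contribute at most $(1+o(1))(\E Y)^2$ to $\E Y^2$. If a copy shares a cycle with a given one, its root is joined to that cycle by at most $L$ nodes of degree at most $|T|$. The root determines its cycles, and there are $|T|^{O(1)}$ markings. So these pairs contribute at most $|T|^{O(1)}\E Y$, and $Y/\E Y\to1$ in $L^2$.

Let $N_0$ be the number of isolated nodes, and let $\nu=(N_0)_a(N-a)_{|T|-a}$, in falling factorials, be the number of placements. Chebyshev's inequality gives $N_0=Ne^{-d}(1+O(N^{-1/3}))$ whp. Since $\E\nu=(N)_{|T|}e^{-da+o(1)}$, we get $\nu/\E\nu\to1$ in probability and hence in $L^1$. For every bounded function $f$ of the digraph, the Mecke formula reads $\E[f(G)Y]/\E Y=\E[f(G+T)\nu]/\E\nu$. The last claim follows.
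\end{proof}

\section{Appendix B: Tails at fixed degree}

We prove Theorem~\ref{thm:fixed}. Every nonempty open set contains a point $z$ for which $|\arg(-z^k)|$ has a level $L\ge2$. By Lemma~\ref{lem:cactus} it contains an eigenvalue of some cactus. By Lemma~\ref{lem:plant}, whp $G$ has at least $cN$ components isomorphic to this cactus. This proves (a).

For the lower bound in (b), choose $T$ of depth at most $L$ with $g_T(x_1)=0$ and $|\arg x_1|\le\psi$. Let $n=\lceil|x_1|r^k\rceil$. By \eqref{eq:blow}, each component isomorphic to $T^{(n)}$ contributes to $\mathcal N(r,\psi)$. With all nodes closed, $p:=p_{T^{(n)}}\ge e^{-C_1r^{kL}\log r}$. Take $C=2C_1$. Either the left side of \eqref{eq:stair} is zero, or $p\ge N^{-1/2}$ and $|T^{(n)}|\le\log N$. In the second case Lemma~\ref{lem:plant} gives $Np/(2|T^{(n)}|)$ such components, which is enough.

For the upper bound, take $\psi'>\psi$ of level $L$, and take $\delta,A$ from Lemma~\ref{lem:cone} for $\psi'$. When $L=1$, all conditions on arguments are dropped. By Lemma~\ref{lem:count} we may assume $\mathcal R_{10L}$ and $X(2A/r)\le1/3$. For $\rho=2^ir$ with $i\ge0$, let
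\[
\Omega_\rho=\{u:\ 1/(4\rho)<|u|<2/\rho,\ |\arg x|<\psi'\}.
\]
Let $\mathcal B_\rho$ be the set of cycles meeting $V_L(\delta(\rho/2)^k)$, and let $G'$ be $G$ without these cycles. Then Lemma~\ref{lem:cone}(i) applies to $G'$ on $\Omega_\rho$, and gives $|Z_{G'-S}/Z_{G'}|\le A^{|S|}$. Expand $f=Q/Z_{G'}$ as in \eqref{eq:F}, treating the cycles of $\mathcal B_\rho$ as accidental. For $r\ge2A$ this gives
\[
\log|f|\le X(2A/r)+|\mathcal B_\rho|\quad\text{on }\Omega_\rho.
\]
If $\mathcal B_\rho$ is empty, it gives $|f-1|\le e^{1/3}-1<1/2$, so $f$ has no zeros there.

Each component of $\Omega_\rho$ contains a point with $x=\rho^{-k}>0$. At that point $0<Z_{G-S}\le Z_G$ and $Z_{G'}\le Z_G$, so $|f|\ge|F|\ge1/2$. The rescaled domain $\rho\,\Omega_\rho$ does not depend on $\rho$. The Poisson--Jensen formula therefore bounds the number of zeros with $1/(2\rho)\le|u|\le1/\rho$ and $|\arg x|\le\psi$ by $C(1+|\mathcal B_\rho|)$. Combining the two cases, $\mathcal N(r,\psi)\le C\sum_\rho|\mathcal B_\rho|$.

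The size of $\mathcal B_\rho$ is at most the sum of the degrees in $V_L$. Lemma~\ref{lem:count}(b) and the Cauchy--Schwarz inequality give $\E[|\mathcal B_\rho|;\mathcal R_{10L}]\le Ne^{-c\rho^{kL}\log\rho}$. Summing over $\rho$ and using Markov's inequality proves \eqref{eq:stair} with a smaller $c$.\qed

\section{Appendix C: Cancellation between accidental circuits}

From now on $d\to\infty$. Fix $K>1$ and put $r=K\sqrt d$, $D=d^{1.4}$ and $R=d^{0.6}$. We compare $F$ with the unweighted sum
\[
F_0(u)=\sum_{\Gamma\ \mathrm{accidental}}(-1)^{\#\Gamma}u^{|S_\Gamma|}.
\]
Let $\mathcal D$ be the event that at most $e^{-d}N$ nodes have degree above $D/2$. It holds whp, since each node has such a degree with probability at most $e^{-2d}$. Choose one of the cases (i), (ii) of Lemma~\ref{lem:cone}. Let $\mathcal E$ be the event that $\mathcal D$ holds and $G$ satisfies the hypothesis of that case.

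\begin{lemma}\label{lem:second}
Uniformly in $|u|\le1/r$,
\[
\E[|F_0|^2;\mathcal D]\le C(1+d|u|)^2,\qquad\E[|F-F_0|^2;\mathcal E]\le Cd^{-0.1}(1+d|u|)^2,
\]
where in case (i) the second bound is restricted to $|\arg x|\le\psi$.
\end{lemma}

\begin{proof}
We prove the second bound. Label the cycles and expand $|F-F_0|^2$ as a sum over pairs $\Gamma,\Gamma'$, with node sets $S,S'$. A \emph{pattern} is a set $H$ of $m$ cycles together with, for each $e\in H$, two proper subsets $I_e,I'_e$ of its arcs, not both empty. An assignment of nodes to slots is \emph{valid} for the pattern if the arcs in the $I_e$ form disjoint circuits, and so do those in the $I'_e$. Pairs of accidental families correspond exactly to valid patterns. In particular $m\le2N$.

Each selected arc puts an out-leg on its first slot and an in-leg on its second. Distinguishing $\Gamma$ from $\Gamma'$, there are four kinds of leg. A slot is \emph{balanced} if, for each of $\Gamma$ and $\Gamma'$, it has both legs or neither. A node carries at most one leg of each kind, so it holds at most four unbalanced slots.

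Call a node a \emph{hub} if its degree exceeds $D$, and \emph{crowded} if it holds more than $d^{0.7}$ balanced slots of $H$. Since $D=o(r^k)$, all nodes of $V_1$ are hubs, and $\mathcal E$ depends only on the degrees and on the cycles that meet hubs. A cycle of $H$ is \emph{frozen} if it meets a hub or a crowded node, and \emph{free} otherwise. Let $f$ be the number of frozen cycles.

\emph{Step 1: expanding the weights.} Give each free cycle the activity $t_ex$, with $|t_e|\le R$. At a node that is not a hub,
\[
\sum_{e\ni v}|x_e|\le[D+(d^{0.7}+4)R]\,|x|\le2d^{-0.1}.
\]
So Lemma~\ref{lem:cone} applies on $\mathcal E$, and $|y-1|\le\eta:=2A^kd^{-0.1}$ at such nodes. The ratio $W_t(S)=Z_{G-S}/Z_G$ is a product of at most $km$ values of $y$, at most $kf$ of them at hubs. Thus $\Psi(t)=(W_t(S)-1)\overline{(W_{\bar t}(S')-1)}$ is holomorphic on the polydisc, with
\begin{equation}\label{eq:psi}
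\sup|\Psi|\le(1+\eta)^{2km}\times\begin{cases}(km\eta)^2,&f=0,\\ C^f,&f\ge1.\end{cases}
\end{equation}
The weight of the pair is $\Psi(1,\dots,1)=\sum_U\Psi_U$. Here $U$ runs over sets of free cycles, and $\Psi_U$ is the sum of the Taylor coefficients of the monomials that involve exactly the variables in $U$. Cauchy's estimate gives $|\Psi_U|\le(R-1)^{-|U|}\sup|\Psi|$. Given $S$ and $S'$, the number $\Psi_U$ does not depend on the positions of the free cycles outside $U$, because their activities can be set to zero.

\emph{Step 2: cancellation.} Call the frozen cycles and the cycles of $U$ \emph{damped}. A slot of an undamped cycle is \emph{loose} if it has exactly one leg. If two loose slots have legs of the same kind, exchange the nodes of the first such pair in a fixed order. This preserves validity, $S$, $S'$, the degrees, the crowded nodes, the set of frozen cycles, $\mathcal E$ and $\Psi_U$. It multiplies the permutation defined by $\Gamma$ or by $\Gamma'$ by a transposition, so it reverses the sign. All these terms cancel in expectation, and the remaining ones have at most four loose slots.

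An undamped cycle is \emph{regular} if $I_e=I'_e$ is a single arc. Any other undamped cycle with $|I_e|+|I'_e|\le2$ has at least two loose slots, because $k\ge3$. There are therefore at most two of them, and we call them \emph{exceptional}. We now take absolute values.

\emph{Step 3: frozen cycles are rare.} Fix the pattern and condition on the cycles outside $H$. Let $B$ be the set of nodes with more than $D/2$ slots outside $H$. We may assume $|B|\le e^{-d}N$. Every hub is crowded or lies in $B$. Hence $R^f\le\Xi$, where $\Xi$ is $R$ raised to the number of slots of $H$ at nodes that are crowded or in $B$. At the price of the factor $\Xi$, every damped cycle thus carries a factor $C/R$.

In a valid assignment the unbalanced slots are partitioned by their nodes into blocks of sizes two to four. Fix such a partition, and condition on each block having a common node. The nodes of the blocks and of the balanced slots are then independent and uniform. Let $\sigma_v$ count the balanced slots of $H$ at $v$. For valid assignments with this partition,
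\[
\Xi\le R^{4\#\{\text{blocks in }B\}}\prod_{v\in B}R^{\sigma_v}\prod_{v\notin B:\ \sigma_v>d^{0.7}}R^{4+\sigma_v}.
\]
The first factor has mean at most $(1+e^{-d}R^4)^{km}$. The $\sigma_v$ are multinomial, hence negatively associated \cite{JP}: the mean of a product of nonnegative increasing functions of distinct $\sigma_v$ is at most the product of the means. With $\mu=km/N\le2k$, a node of $B$ contributes at most $e^{\mu R}$. Any other node contributes at most $1+\sum_{\sigma>d^{0.7}}R^{4+\sigma}\mu^\sigma/\sigma!=1+o(\mu)$. So the right side has mean at most $(1+o(1))^m$, uniformly in the pattern.

\emph{Step 4: summing over partitions.} Let $m_1$ be the number of cycles of $H$ that are not regular. Go through their unbalanced slots, and give each one not yet placed its one, two or three block-mates. There are at most $4^{km_1}$ sequences of block sizes. If $a$ mates are chosen in total, then $a\le3km_1$, and there are at most $(km)^a$ ways to choose them. The remaining $h\le m$ blocks pair the head of a regular arc with the tail of one, in at most $h!$ ways.

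The probability that each block has a common node is $N^{-a-h}$. Every cycle of $H$ has at least two unbalanced slots, so $a+h\ge m$. Using $m/N\le2$ and $m!/h!\ge(m/e)^{m-h}$, we get
\[
(km/N)^a\,h!\,N^{-h}\le(2k)^a(m/N)^{m-h}h!\,N^{-h}\le(2ek)^a\,m!\,N^{-m}.
\]
Consequently $\E[\Xi;\text{valid},\mathcal D]\le(1+o(1))^mC^{m_1}m!\,N^{-m}$.

\emph{Step 5: summing over patterns.} The expected number of sets $H$ of size $m$ is $(dN/k)^m/m!$, which cancels $m!\,N^{-m}$. We sum over the arc sets and the status of each cycle. A regular cycle has total weight $d|u|^2\le K^{-2}$. A damped one has weight at most $Cd|u|/R\le Cd^{-0.1}$, an exceptional one at most $Cd|u|$, and any other at most $Cd|u|^3\le Cd^{-1/2}$. By \eqref{eq:psi}, each term contains either a frozen cycle or the factor $(km\eta)^2$. The total is at most
\[
Cd^{-0.1}(1+d|u|)^2\sum_{m\ge1}m^4\,(K^{-2}+o(1))^{m-3},
\]
and the series converges. The first bound follows from Steps 2 to 5 with $\Psi\equiv1$, which need neither Lemma~\ref{lem:cone} nor a restriction on $\arg x$.
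\end{proof}

\section{Appendix D: Absence of outliers}

Write $u=\zeta/\sqrt d$, and define the polynomial $\Phi$ by $F_0=1-du\,\Phi(\zeta)$.

\begin{lemma}\label{lem:limit}
The functions $\Phi$ are tight for locally uniform convergence on $|\zeta|<1$. Every limit in law has $\Phi(0)=1$ and no zeros, almost surely.
\end{lemma}

\begin{proof}
Tightness follows from the first bound of Lemma~\ref{lem:second} on the circles $|\zeta|=1/K$.

A ring through $j$ cycles has two orientations. Each defines a closed directed walk, which crosses every cycle along its arcs from the entry slot to the exit slot. The two lengths satisfy $a,a'\ge j$ and $a+a'=kj$. On $\mathcal R_{2k\ell}$, the walks of rings with $j\le\ell$ are accidental circuits. They include all accidental circuits of length at most $\ell$, as one sees by cutting into runs. Two of them meet exactly when they come from the same ring. So whp $F_0$ agrees with $\prod_{\rm rings}(1-u^a-u^{a'})$ up to any fixed order.

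Let $Y_\ell$ count the oriented rings whose walk has length $\ell$. With $[u^\ell]$ denoting a coefficient,
\[
\E Y_\ell=\sum_j\frac{(N)_j}{N^j}\frac{d^j}{j}[u^\ell]P(u)^j=-[u^\ell]\log(1-dP(u))+o(1)=(1+o(1))\frac{d^\ell}{\ell}.
\]
Pairs of rings without a common cycle contribute $(\E Y_\ell)^2$ to $\E Y_\ell^2$, and distinct rings with a common cycle contribute $o(1)$. So $\operatorname{Var}Y_\ell\le2\E Y_\ell+o(1)$.

Define $\beta_\ell$ by the formal identity $F_0=(1-dP(u))\exp\sum_{\ell\ge1}\beta_\ell\zeta^\ell$. On $\mathcal R_{2k\ell}$,
\[
-d^{\ell/2}\beta_\ell=Y_\ell-\E Y_\ell+o(1)+[u^\ell]\sum_{\rm rings}\sum_{n\ge2}\frac{(u^a+u^{a'})^n}{n}.
\]
In the last term, rings with $j<\ell/2$ contribute $O(d^{(\ell-1)/2})$ on average. Rings with $j=\ell/2$ contribute at most $Y_{\ell/2}/2$, and longer ones contribute nothing. Hence $\limsup\E[|\beta_\ell|;\mathcal R_{2k\ell}]\le2$ for each $\ell$. In any joint subsequential limit, $\sum\beta_\ell\zeta^\ell$ therefore converges in the unit disc almost surely. Since $(1-dP(u))/\sqrt d\to-\zeta$, the limit of $\Phi$ is the exponential of this series.
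\end{proof}

We now prove the assertions of Theorem~\ref{thm:grow} that exclude eigenvalues. We apply Lemma~\ref{lem:second} with $r=K'\sqrt d$, where $1<K'<K$.

In (a), choose $K'$ and $\epsilon$ so that $\Delta=(1-\epsilon)r^k$ is at least $(1+\epsilon)d_*^{k/2}$ for large $N$. The number of cycles through a node is Poisson with mean at most $d$, and $d=O(\Delta^{2/k})$. It exceeds $\Delta$ with probability at most
\[
(ed/\Delta)^\Delta=\exp[-(1-2/k-o(1))\Delta\log\Delta]=o(1/N).
\]
Also $V_2=\emptyset$ whp by Lemma~\ref{lem:count}. So case (ii) holds whp, and $Q$ and $F$ have the same zeros in $|\zeta|<1/K'$. By Lemmas~\ref{lem:second} and \ref{lem:limit}, $F/\sqrt d$ is tight there and its limits have the form $-\zeta\Phi(\zeta)$. By Hurwitz's theorem, whp $Q$ has exactly one zero in $|\zeta|\le1/K$. It must come from the Perron root.

In (b), take $\psi'>\psi$ of level $L$. If $d\ge C\Lambda^{2/(kL)}$ with $C$ large, then $V_L=\emptyset$ whp by Lemma~\ref{lem:count}, so case (i) holds for $\psi'$. Let $\Sigma=\{0<|\zeta|\le1/K,\ |\arg x|\le\psi\}$. Then
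\begin{equation}\label{eq:lower}
\inf_\Sigma\frac{|F_0|}{1+d|u|}\quad\text{is bounded away from zero in probability.}
\end{equation}
Indeed, near $\zeta=0$ the function $\Phi$ is close to $1$ while $|\arg u|\ge(\pi-\psi)/k$. Away from $\zeta=0$ we have $d|u|\to\infty$, and $|\Phi|$ is bounded below.

Cover the part $|u|\ge d^{-2}$ of $\Sigma$ by $O(\log d)$ discs, with radii a small fixed multiple of their distance from $0$, whose doubles lie in the region defined by $K'$ and $\psi'$. Lemma~\ref{lem:second} and the mean value inequality show that the supremum of $|F-F_0|^2/(1+d|u|)^2$ over this part has mean $O(d^{-0.1}\log d)$ on $\mathcal E$. So whp $F$ has no zero there. For $|u|\le d^{-2}$ we have $|F-1|\le e^{X(A/d^2)}-1$, which tends to zero by Lemma~\ref{lem:count}(c). Thus whp $Q=FZ_G$ has no zero in $\Sigma$.\qed

\section{Appendix E: Existence of outliers}

Both remaining assertions of Theorem~\ref{thm:grow} have $d\le(\log N)^{2/3}$ for large $N$, and both use the following coupling. Suppose that the assertion fails with probability at least $\epsilon>0$ along a subsequence, and fix an integer $J>3/\epsilon$. Given a template $T_0$ and an integer $s\ge1$, form $T_j$ by adding $js$ pendant cycles with closed nodes at the root $o$, for $1\le j\le J$. Place $T_J$ at random and let $G_j=G+T_j$ use the restricted placement. This restriction is within $o(1)$ of a uniform placement in total variation. In each case we will check that Lemma~\ref{lem:plant} applies, so that every $G_j$ is within $o(1)$ of $G$ in law.

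The expected number of $j$ for which the assertion fails in $G_j$ is then at least $3$ for large $N$. After passing to a subsequence, it fails simultaneously for three fixed distinct indices $i,j,l$ with probability bounded away from zero.

A family of disjoint circuits contains at most one pendant cycle. So the determinants satisfy
\begin{equation}\label{eq:pencil}
Q_j=Q_0+jsx\,Q^{o},
\end{equation}
where $Q^o$ is the minor obtained by deleting $o$, which does not depend on $j$. Wherever $Q_i,Q_j,Q_l$ are all nonzero, the function $h=Q_i/Q_j$ therefore omits the three values $0$, $\infty$ and $(l-i)/(l-j)$. By Montel's theorem, such functions form a normal family.

\emph{Part (a).} Choose $K<K_2<K_1$ with $\limsup K_1^2d/d_*<1$. Let $T_0$ consist of $n=\lceil K_1^kd^{k/2}\rceil$ cycles through $o$, with all other nodes open, and let $s=1$. Then
\[
-\log p_{T_j}\le n\log(n/d)+O(n)=(1-2/k+o(1))\,n\log n\le(1-c)\log N,
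\]
so Lemma~\ref{lem:plant} applies.

The Perron root $\lambda_j$ of $G_j$ is at least $n^{1/k}\ge K_1\sqrt d$. Folding all pendant cycles onto one maps the closed walks of length $\ell$ in $G_j$ to those in $G_1$, at most $J^\ell$ to one. Hence $\lambda_1\le\lambda_j\le J\lambda_1$. On the failure event, the Perron roots give the only zeros of $Q_i,Q_j,Q_l$ in $|\zeta|\le1/K$, and these zeros are simple. So $h$ omits three values in the annulus $1/K_1<|\zeta|<1/K$. By Jensen's formula, the mean of $\log|h|$ on $|\zeta|=1/K_2$ is $\log(\lambda_i/\lambda_j)\le\log J$. Normality now gives $|h|\le C$ on this circle.

Let $w_\ell$ count the closed walks of length $\ell$ at $o$ in $G_j$. By \eqref{eq:pencil} and Cramer's rule, $h-1=(j-i)u^k\sum_\ell w_\ell u^\ell$ near $0$. The function $(1-\lambda_ju)(h-1)$ is holomorphic in $|\zeta|<1/K$, and is at most $C\lambda_j|u|$ in modulus on the circle. Cauchy's estimate for the coefficient of $u^{k\ell+k+1}$ gives
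\begin{equation}\label{eq:walks}
|w_{k\ell+1}-\lambda_jw_{k\ell}|\le C\lambda_j(K_2\sqrt d)^{k\ell+k}.
\end{equation}
Take $\ell=\lceil\log^2d\rceil$. The open nodes are placed uniformly. So the probability that there is a ring within distance $2k\ell+4$ of $o$ is at most $n^2(Cd)^{O(\ell)}/N=o(1)$. Without such a ring $w_{k\ell+1}=0$, because closed walks in a cactus have length divisible by $k$. Also $w_{k\ell}\ge n^\ell$. Then \eqref{eq:walks} gives $(K_1/K_2)^{k\ell}\le Cd^{k/2}$, which is false for large $d$.

\emph{Part (b).} By Lemma~\ref{lem:cactus}, choose $T$ of depth at most $L$ with $g_T(x_1)=0$ and $|\arg x_1|<\psi$. Put $n=\lceil2|x_1|K^kd^{k/2}\rceil$ and $T_0=T^{(n)}$. By passing to subsequences we may treat two ranges of $d$ separately.

If $d\le(\log N)^{1/(kL)}$, close all nodes of $T_0$. Then $-\log p_{T_0}=O(d^{1+kL/2})=o(\log N)$. So whp $T_0$ occurs as a component, and \eqref{eq:blow} supplies the eigenvalue.

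Otherwise declare the nodes of depth $L$ open. Work in the variable $\xi=nx$ on
\[
\Omega=\{0<|\xi|<2|x_1|,\ |\arg\xi|<\psi\},
\]
with a fixed branch of $u=(-\xi/n)^{1/k}$. A zero of $Q$ in $\Omega$ is counted by $\mathcal N(K\sqrt d,\psi)$. Take $s=\lfloor\sigma n\rfloor$, where $\sigma\in(0,1/J]$ is so small that $g_T(\xi)+a\sigma\xi$ has a zero in $\Omega$ for each $1\le a\le J$. There are $O(n^{L-1})$ closed nodes, each with $O(n)$ child cycles. Hence $-\log p_{T_j}\le Cn^L\log n$, with $C$ independent of $J$ and $\sigma$. This is at most $\frac12\log N$ when $d\le c\Lambda^{2/(kL)}$ and $c$ is small, so Lemma~\ref{lem:plant} applies.

We identify the limit of $h$ at a fixed real $\xi\in\Omega$. Since $d^{kL}\ge\log N$, Lemma~\ref{lem:count} gives $V_{2L}=\emptyset$ whp. Lemma~\ref{lem:second} and \eqref{eq:lower}, used with an angle of level $2L$, show that $F/F_0\to1$ in probability. This holds for $G$, and hence for $G_i$ and $G_j$. These two graphs have the same accidental circuits, so they have the same $F_0$. Therefore
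\[
h=(1+o(1))\frac{Z_{G_i}}{Z_{G_j}}=(1+o(1))\frac{g+isx}{g+jsx},\qquad g=\frac{Z_{G_0}}{Z_{G_0-o}}.
\]
Unroll \eqref{eq:rec} for $g$ down to the open nodes. By $\mathcal D$, whp they all have degree at most $D$, so their values of $y$ lie in $[1/(1+Dx),1]$, and $Dx\to0$. All terms are positive and the depth is bounded. Thus $g\to g_T(\xi)$, and in probability
\[
h(\xi)\to h_\infty(\xi)=\frac{g_T(\xi)+i\sigma\xi}{g_T(\xi)+j\sigma\xi}.
\]

We can therefore choose a sequence of realizations in the failure event along which $h\to h_\infty$ at every rational point of $\Omega\cap\mathbb R$. These functions omit three values on $\Omega$. By normality and the identity theorem, they converge to $h_\infty$ locally uniformly on $\Omega$ in the spherical metric. They have no zeros, whereas $h_\infty$ has a zero in $\Omega$ and is not identically zero. This contradicts Hurwitz's theorem and completes the proof of Theorem~\ref{thm:grow}.\qed

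\end{document}
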